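# A Planar Reduction of Uniformly 2-Cooperative Systems with Applications to Periodic Forcing: Invariant Planes and Exponential Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit sets of a strongly 2-cooperative system project one-to-one into a plane. Does the system contain an actual planar system that produces them? We show that it does, provided that the Jacobian stays in a compact set of irreducible matrices on all of $\mathbb R^n$. No spectral gap or dissipativity is assumed. If the vector field is $T$-periodic, then every bounded solution converges exponentially to a solution on a complete $C^1$ plane or curve that is invariant under a power of the period map. Consequently, a bounded solution forces a solution whose period is a multiple of $T$. In the time-invariant case, at most $\lfloor n/2\rfloor+1$ invariant planes and curves through each equilibrium suffice for all bounded solutions. Both results rest on a necessary and sufficient topological condition for a union of bounded orbits to lie on such a manifold. Under the same uniformity assumption, the results also hold for $k$-cooperative systems with $2\le k\le n-2$.

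## 1 Introduction

Many oscillators in biology and engineering are rings in which each state variable responds monotonically to its neighbours. Weiss and Margaliot (2021) characterized these rings through sign variations. They call a system *$k$-cooperative* if its variational equation preserves the set of vectors with at most $k-1$ sign variations. For $2\le k\le n-2$ they showed that these systems are exactly the rings with feedback sign $(-1)^{k-1}$. They derived the Poincaré–Bendixson property for strongly 2-cooperative systems, and explained it by a one-to-one projection onto a plane.

A projection describes the limit set alone. It provides no planar vector field around this set, and does not say whether a closed orbit bounds an invariant disc. Global planar results, such as the index theorem or Massera's theorem, need an entire invariant plane. In this paper we construct such planes.

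The linear case shows what to expect. For an irreducible linear time-invariant ring, $\mathbb R^n$ splits into invariant planes and at most two invariant lines. On each of them the number of sign changes around the ring is constant. We call a complete $C^1$ surface or curve a *mode* if its chords have this property in a uniform way. For nonlinear rings whose Jacobian stays in a compact set of irreducible matrices, we prove the following.

- A union of bounded orbits of the period map lies on an invariant mode if and only if it is *unlinked*. This condition does not involve the vector field (Thm. 1).
- Every bounded solution is tracked exponentially by a solution on a mode that is invariant under some power of the period map (Thm. 2). The power cannot be omitted.
- For time-invariant systems, one mode per equilibrium and per number of sign changes is enough (Thm. 3).

Mallet-Paret and Smith (1990) proved the Poincaré–Bendixson theorem for unidirectional rings by planar projection, and Sanchez (2009) treated pseudo-ordered orbits for general cones of rank two. Planar embeddings are also known for limit sets of periodic systems (Tereščák, 1994; Gao and Zhou, 2024) and for components of the Birkhoff center (Cheng et al., 2026). Sontag (2026) describes the infinitesimal picture, a dominant field of tangent planes, and notes that positivity does not make this field integrable.

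Invariant manifolds have been obtained in codimension one (Hirsch, 1988), under a quadratic gap inequality (Smith, 1986), for slowly oscillating solutions of a scalar delay equation (Walther, 1995), and locally near certain partially hyperbolic sets (Bonatti and Crovisier, 2016). The closest work is that of Le Calvez (1999, 2013), who built invariant surfaces for the tridiagonal vector fields associated with decompositions of surface diffeomorphisms. The word "unlinked", and the idea that unlinked sets should lie on invariant surfaces, come from there. In that work the vector field is time-invariant and the unlinked sets consist of equilibria. Here they may carry nontrivial, even chaotic, dynamics.

Section 2 collects the linear tools. Section 3 defines modes and unlinked sets. Section 4 determines the topology of the set of ordered graphs through an unlinked set, and Section 5 finds an invariant graph in it. Section 6 gives the applications to bounded solutions, and Section 7 concludes.

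We write $[i,j]=\{i,\dots,j\}$ for ranges of integers, and $K-L=\{p-p':p\in K,\ p'\in L\}$. A cone is a set closed under multiplication by all real scalars. The multiplicative and additive compounds of order $m$ are $A^{(m)}$ and $A^{[m]}$, and $A\gg0$ means that all entries are positive. The letter $c$ denotes positive constants that may change from line to line.

## 2 Preliminaries

Throughout, $n\ge3$ and $\varepsilon\in\{-1,1\}$ are fixed.

### 2.1 Sign variations around a ring

Let $s^-(z)$ be the number of sign variations in $z\in\mathbb R^n$ after its zeros are deleted. Let $s^+(z)$ be the largest number obtainable by assigning signs to the zeros. For $m\in[1,n-1]$ put
$$P^m_\pm:=\{z:s^\pm(z)\le m-1\}.$$
Then $P^m_-$ is closed and $P^m_+$ is its interior. We set $P^m_-:=\{0\}$ for $m\le0$ and $P^m_+:=\mathbb R^n$ for $m\ge n$. With $\Delta:=\operatorname{diag}(1,-1,1,\dots)$, the identity $s^-(z)+s^+(\Delta z)=n-1$ gives
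$$\Delta P^m_-=\mathbb R^n\setminus P^{n-m}_+,\qquad m\in[1,n-1].\tag{1}$$

Extend each vector to all integer indices by $z_{i+n}:=\varepsilon z_i$. Call $z$ *regular* if $z_i=0$ implies $z_{i-1}z_{i+1}<0$. Its *level* is then the number of sign changes per period. The possible levels are the $\ell\in[0,n]$ with $(-1)^\ell=\varepsilon$. Let $\mathcal V_\ell$ be the open set of regular vectors of level $\ell$.

For $z\ne0$, the smallest and largest levels found near $z$ are $s^-(z)$ and $s^+(z)$, rounded up to a level. They agree exactly when $z$ is regular. Hence
$$\mathcal V_\ell=P^{\ell+1}_+\setminus P^{\ell-1}_-.\tag{2}$$
An index $m\in[1,n-1]$ is *admissible* if $m-1$ is a level.

If $0<\ell<n$, put $d_\ell:=2$ and $\pi_iz:=(z_i,z_{i+1})$. If $\ell\in\{0,n\}$, put $d_\ell:=1$ and $\pi_iz:=z_i$. In both cases $\pi_i$ has no zero on $\mathcal V_\ell$.

### 2.2 Uniform rings

Let $M_\varepsilon$ be the set of matrices with $a_{ij}\ge0$ for $|i-j|=1$, with $\varepsilon a_{1n},\varepsilon a_{n1}\ge0$, and with all other off-diagonal entries zero. We use three facts from Weiss and Margaliot (2021).

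- For $k=2$, and for $k\in[2,n-2]$, the matrix $A^{[k]}$ is Metzler if and only if $A\in M_\varepsilon$ with $\varepsilon=(-1)^{k-1}$.
- If $A(t)\in M_\varepsilon$ and $m$ is admissible, then $A^{[m]}(t)$ is Metzler and $P^m_-$ is forward invariant for $\dot z=A(t)z$.
- An invertible $\Phi$ with $\Phi^{(m)}\gg0$ maps $P^m_-\setminus\{0\}$ into $P^m_+$.

Consider
$$\dot x=f(t,x),\qquad x\in\mathbb R^n,\tag{3}$$
where $f$ and $J:=\partial f/\partial x$ are continuous and $T$-periodic in $t$.

**Definition 1.** The system (3) is a *uniform ring* if all values of $J$ lie in one compact set of irreducible matrices in $M_\varepsilon$. For $\varepsilon=-1$ we also call it *uniformly 2-cooperative*.

From now on (3) is a uniform ring. Its period map $\varphi:x(0)\mapsto x(T)$ is a $C^1$ diffeomorphism of $\mathbb R^n$. Define the symmetric matrix $B\in M_\varepsilon$ by
$$(Bz)_i:=z_{i-1}+z_{i+1}.$$
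Let $\mathcal A$ be the convex hull of $B$ and the compact set in Definition 1. It is again a compact set of irreducible matrices in $M_\varepsilon$. The difference of two solutions satisfies $\dot z=A(t)z$ with $A(t)\in\mathcal A$.

The *dual system* is the one satisfied by $\Delta x(-t)$. It is a uniform ring with sign $(-1)^n\varepsilon$. Duality replaces $\varphi$ by $\Delta\varphi^{-1}\Delta$, the index $m$ by $n-m$, and the level $\ell$ by $n-\ell$.

**Remark 1.** Suppose that $J$ is irreducible and in $M_\varepsilon$ only on an open box $\Omega$, such as the positive orthant. Given a compact box in $\Omega$, choose a smooth map $\rho(x)=(\rho_1(x_1),\dots,\rho_n(x_n))$ that is the identity on it, satisfies $0\le\rho_i'\le1$, and has relatively compact range in $\Omega$. Then $f(t,\rho(x))+B(x-\rho(x))$ is a uniform ring, because each column of its Jacobian is a convex combination of the corresponding columns of $J$ and $B$. Our results apply to this system, which agrees with the original one on the compact box.

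### 2.3 Compound matrices and positive subspaces

An $m$-dimensional subspace $W$ is *nonnegative* [*positive*] if it has a nonnegative [positive] vector of Plücker coordinates. By Gantmacher and Krein (2002, Ch. V), this holds if and only if $W\subset P^m_-$ [$W\setminus\{0\}\subset P^m_+$].

Every $z\in P^m_-$ lies in a nonnegative subspace. To see this, cut $z$ into $m$ consecutive blocks without sign variations, replace any zero block by a positive one, and take the span of the blocks.

On positive subspaces we use the Hilbert metric of their Plücker vectors,
$$d(\xi,\xi'):=\max_I\log(\xi_I/\xi'_I)-\min_I\log(\xi_I/\xi'_I).$$
The next lemma is standard in substance. It is proved in the Appendix.

**Lemma 1.** *Let $m$ be admissible and $\tau>0$.*

*(a) The transition matrices over time $\tau$ of the systems $\dot z=A(t)z$, with $A(t)\in\mathcal A$, lie in the interior of a compact set $\mathcal S$ of matrices with $\det\Phi>0$ and $\Phi^{(m)}\gg0$.*

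*(b) There is a closed cone $C\subset P^m_+\cup\{0\}$ with $\Phi P^m_-\subset C$ for all $\Phi\in\mathcal S$.*

*(c) The elements of $\mathcal S$ map all nonnegative subspaces into one compact set $\mathcal P$ of positive subspaces, and contract $d$ by a common factor $\theta<1$.*

*(d) If $\Phi$ is a product of $r$ elements of $\mathcal S$, $z\in P^m_-$ and $\Phi w\notin P^m_+$, then $|\Phi w|\,|z|\le c\theta^r|\Phi z|\,|w|$.*

In particular, any two solutions satisfy
$$x(s)-y(s)\in P^m_-\setminus\{0\}\ \Longrightarrow\ x(t)-y(t)\in P^m_+\quad\text{for all }t>s.\tag{4}$$
Below we take $\tau=T$. By (c), the limit
$$E(x):=\lim_{r\to\infty}D\varphi^r(\varphi^{-r}x)\,W\in\mathcal P\tag{5}$$
is uniform in $x$ and in the nonnegative subspace $W$, and does not depend on $W$. Thus $E$ is continuous, $D\varphi(x)E(x)=E(\varphi x)$, and
$$\bigcap_{r\ge0}D\varphi^r(\varphi^{-r}x)P^m_-=E(x).\tag{6}$$

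The eigenvalues of $B$ are $b_\ell:=2\cos(\pi\ell/n)$, one for each level. The eigenspace $W_\ell$ is spanned by the vectors $(\cos(\pi\ell i/n))_i$ and $(\sin(\pi\ell i/n))_i$, and has dimension $d_\ell$. For admissible $m$ let
$$U_m:=\bigoplus_{\ell<m}W_\ell .$$
This subspace has dimension $m$. It is positive, since its Plücker vector is the Perron vector of $(e^B)^{(m)}$. The same fact for the dual system, together with (1), gives $U_m^\perp\cap P^m_-=\{0\}$. By (2), $W_\ell\setminus\{0\}\subset\mathcal V_\ell$.

## 3 Modes and unlinked sets

Fix a level $\ell$.

**Definition 2.** A *mode* of level $\ell$ is a nonempty closed $C^1$ submanifold $\Sigma\subset\mathbb R^n$, without boundary and of dimension $d_\ell$, such that $\Sigma-\Sigma$ lies in a closed cone $\Gamma\subset\mathcal V_\ell\cup\{0\}$.

On $\Gamma$ we have $|z|\le c|\pi_iz|$. So $\pi_i|_\Sigma$ is an injective local diffeomorphism with closed image, and hence a bi-Lipschitz diffeomorphism onto $\mathbb R^{d_\ell}$. For $0<\ell<n$, a mode is therefore a graph over the whole plane of any two adjacent coordinates.

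**Example 1.** Let $g(t,\cdot)$ be a continuous $T$-periodic vector field on $W_\ell$ with a bounded continuous Jacobian. For large $\lambda$,
$$f_i(t,x):=\lambda(Bx-b_\ell x)_i+g_i\big(t,(\pi_i|_{W_\ell})^{-1}\pi_ix\big)$$
is a uniform ring that equals $g$ on the mode $W_\ell$. Thus every such planar system occurs on an invariant mode. Sandstede and Fiedler (1992) gave a similar construction for parabolic equations.

**Definition 3.** A finite set is *unlinked* at level $\ell$ if its points can be moved continuously into $W_\ell$ while the difference of any two of them stays in $\mathcal V_\ell$. An arbitrary set is unlinked if all its finite subsets are.

A single point is unlinked, and the notion is preserved by duality. The next lemma produces larger unlinked sets.

**Lemma 2.** *Let $F$ be finite and unlinked. Let $L$ be a connected set that meets $F$ and satisfies $L-F\subset\mathcal V_\ell\cup\{0\}$. Then $F\cup\{y\}$ is unlinked for every $y\in L$. In particular, every connected set $L$ with $L-L\subset\mathcal V_\ell\cup\{0\}$ is unlinked.*

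*Proof.* We first show that any $w\in\mathcal V_\ell$ can be joined to $W_\ell$ within $\mathcal V_\ell$. We may assume that $w$ has no zero entries. By passing one entry through zero, we can shift a sign change to a neighbouring edge of the ring that carries none. Such shifts connect any two placements of $\ell$ sign changes. A placement determines an open orthant up to sign, so we reach an orthant that meets $W_\ell$.

Now fix a motion of $F$ as in Definition 3. Choose $\eta>0$ such that all differences during this motion stay in $\mathcal V_\ell$ under perturbations of size $\eta$. Let $y\in L\setminus F$. The open set $\{x:x-F\subset\mathcal V_\ell\}$ contains $L\setminus F$. Let $O$ be its component containing $y$. The closure of $O$ contains a point $p\in F$, since otherwise $L\cap O$ would be a nonempty proper subset of $L$ that is both open and closed.

Move $y$ inside $O$ to a point $p+w$ with $|w|<\eta$. Then move $w$ into $W_\ell$, keeping $w\in\mathcal V_\ell$ and $|w|<\eta$. Finally perform the motion of $F$, carrying $p+w$ along with $p$. The last assertion follows by induction. ∎

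## 4 Geometrical structure of the set of ordered graphs

Assume that $m:=\ell+1\le n-1$, and write $U:=U_m$. A *sheet* is the graph $\Sigma=\{u+g(u):u\in U\}$ of a map $g:U\to U^\perp$ such that $\Sigma-\Sigma\subset P^m_-$. We identify a sheet with $g$. Since $U^\perp\cap P^m_-=\{0\}$, all sheets have a common Lipschitz constant.

For $K\ne\emptyset$, let $\mathcal G(K)$ be the set of sheets containing $K$. It is compact for the norm
$$\|g\|:=\sup_u|g(u)|/(1+|u|^2),$$
which induces locally uniform convergence on it.

Call a homeomorphism $H$ of $\mathbb R^n$ *monotone* if $x-y\in P^m_-$ implies $Hx-Hy\in P^m_-$. Such a map sends a sheet $\Sigma$ to a sheet. Indeed, $H\Sigma$ is a closed Lipschitz graph over a subset of $U$. This subset is closed, and it is open by invariance of domain. The action is continuous: if $H_j\to H$ locally uniformly and $\Sigma_j\to\Sigma$, then any limit of $H_j\Sigma_j$ contains $H\Sigma$ and so equals it.

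The set $\mathcal G(K)$ need not be convex, because $P^m_-$ is not. The next result replaces convexity. Its proof adapts two earlier ideas. Ghrist et al. (2003) realized discretized braids by monotone tridiagonal systems, and Galashin et al. (2022) contracted the nonnegative Grassmannian with the flow of $B$.

**Lemma 3.** *Let $K\neq\emptyset$ be unlinked at level $\ell$. Then $\mathcal G(K)$ is nonempty, and every continuous map from $\mathcal G(K)$ to a finite polyhedron is null-homotopic.*

*Proof.* We first show that $\mathcal G(F)$ is nonempty and contractible for every nonempty finite unlinked set $F$. Let $F_s=\{p^a(s)\}$, $0\le s\le1$, be a motion from $F_0=F$ to $F_1\subset W_\ell$. We may take it to be $C^1$.

The monotone maps $e^{t(B-b_\ell I)}$, $t\geq0$, fix $W_\ell$ pointwise. They contract $U^\perp$ exponentially, and their inverses do not expand $U$. As $t\to\infty$ they deform $\mathcal G(F_1)$ to the single sheet $U$. So $\mathcal G(F_1)$ is nonempty and contractible.

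Next we realize the motion by monotone maps. The function
$$N_i(z):=|z_i|+\max(z_{i-1},0)+\max(z_{i+1},0)$$
is positive on regular vectors. Hence, for large $\lambda$, the vector field
$$h_i(s,x):=\min_a\big\{\dot p^a_i(s)+\lambda N_i(x-p^a(s))\big\}\tag{7}$$
has every $p^a$ as a solution. It is globally Lipschitz in $x$, and its mollifications in $x$ have Jacobians in $M_\varepsilon$. Its forward evolution maps are therefore monotone homeomorphisms. This gives a continuous family $H_s$ of monotone maps with $H_0=\mathrm{id}$ and $H_sF_0=F_s$.

Apply the same construction to the reversed motion, from time $1-s$ to time $1$. This gives a continuous family $G_s$ of monotone maps with $G_0=\mathrm{id}$ and $G_sF_s=F_0$. Thus $G_1U\in\mathcal G(F_0)$. Moreover, $G_sH_s$ is a homotopy from the identity of $\mathcal G(F_0)$ to a map that factors through $\mathcal G(F_1)$. So $\mathcal G(F_0)$ is contractible.

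Now fix $p\in K$. The set $\mathcal G(K)$ is the directed intersection of the nonempty compact sets $\mathcal G(F)$, where $F$ is finite and $p\in F\subset K$. Hence it is nonempty. A map from $\mathcal G(K)$ to a finite polyhedron extends to a neighbourhood of $\mathcal G(K)$ in $\mathcal G(\{p\})$. This neighbourhood contains some $\mathcal G(F)$, which is contractible. ∎

## 5 Invariant modes

We can now characterize the invariant sets that lie on invariant modes. Orbits in this section are two-sided.

**Theorem 1.** *Let (3) be a uniform ring, and let $K$ be a nonempty union of bounded orbits of $\varphi$. Then $K$ lies on a mode $\Sigma$ of level $\ell$ with $\varphi\Sigma=\Sigma$ if and only if $K$ is unlinked at level $\ell$. If (3) is time-invariant and $K$ is invariant under the flow, then $\Sigma$ can be chosen invariant under the flow.*

The main step is a fixed point result for maps that are linear near infinity. We keep the notation of Section 4.

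**Lemma 4.** *Let $\psi$ be a $C^1$ diffeomorphism of $\mathbb R^n$ that is linear outside a ball. Assume that $D\psi(x)\in\mathcal S$ and $\psi x-\psi y\in\mathcal S(x-y)$ for all $x,y$. If $K\ne\emptyset$ is unlinked and $\psi K=K$, then $\psi$ fixes a sheet in $\mathcal G(K)$.*

*Proof.* Define $E$ by (5), with $\psi$ in place of $\varphi$. Each term of that uniform limit is constant outside a compact set. So $E$ is uniformly continuous and has a limit at infinity.

*Step 1: an invariant set of sheets.* Identify each nonnegative subspace with the linear map $U\to U^\perp$ whose graph it is. The logarithms of the Plücker coordinates, taken modulo constants, embed the positive subspaces smoothly. Hence
$$d(\Lambda,\Lambda+Z)=\|Z\|_\Lambda+O(|Z|^2)$$
uniformly for $\Lambda\in\mathcal P$, where the $\|\cdot\|_\Lambda$ are uniformly equivalent norms. Fix $\theta'\in(\theta,1)$. For small $\delta$ and all $\Lambda\in\mathcal P$, the convex hull of the $d$-ball of radius $\theta'\delta$ about $\Lambda$ therefore lies in the $d$-ball of radius $\delta$. The latter has Euclidean diameter $O(\delta)$.

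Let $X$ be the set of $g\in\mathcal G(K)$ such that, for almost every $u$, the subspace $Dg(u)$ is positive and
$$d\big(Dg(u),E(u+g(u))\big)\le\delta .\tag{8}$$
Tangent spaces of sheets lie in $P^m_-$, so they are nonnegative. The map $\psi$ is bi-Lipschitz between a sheet and its image. It thus preserves null sets, and it transports tangent spaces by $D\psi$.

By Lemma 1, $\psi^r\mathcal G(K)\subset X$ for some $r$. Also, the sheets in $Y:=\psi X$ satisfy (8) with $\theta\delta$ in place of $\delta$, and their differences lie in $C$. In particular, $\emptyset\neq Y\subset X$.

*Step 2: local convexity.* We claim that if $\delta$ is small, then for all small $\eta$ the following holds. Any convex combination $g$ of sheets $g_1,\dots,g_s\in Y$ with $\|g_i-g_j\|\le\eta$ belongs to $X$.

For small $\eta$, the subspaces $E(u+g_i(u))$ and $E(u+g(u))$ are within $(\theta'-\theta)\delta$ of each other for all $u$. For large $|u|$ this follows from the limit at infinity, and for the remaining $u$ from uniform continuity. Hence, almost everywhere, every $Dg_i(u)$ is within $\theta'\delta$ of $E(u+g(u))$.

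By Step 1, $g$ satisfies (8), and $g-g_1$ has Lipschitz constant $O(\delta)$. The differences of $g_1$ lie in the closed cone $C\subset P^m_+\cup\{0\}$, so those of $g$ lie in $P^m_-$ if $\delta$ is small. The graph of $g$ contains $K$. This proves the claim.

*Step 3: approximate fixed points.* Cover the totally bounded set $Y$ by finitely many open balls of radius $\eta/2$ with centres $g_i\in Y$. Let $\mathcal N$ be the nerve of this cover of $Y$, and let $a:Y\to\mathcal N$ be given by a subordinate partition of unity. By Step 2, $b(t):=\sum t_ig_i$ maps $\mathcal N$ into $X$. The map $ba$ is within $\eta$ of the inclusion $Y\subset X$, and is homotopic to it in $X$ along segments.

Put $\kappa:=a\psi b:\mathcal N\to\mathcal N$. Then
$$\kappa^{r+1}=a\psi(ba\psi)^rb\simeq a\psi^{r+1}b .$$
The map $a\psi^{r+1}$ is defined on all of $\mathcal G(K)$, so it is null-homotopic by Lemma 3. Thus $\kappa$ acts nilpotently on reduced rational homology, and its Lefschetz number is $1$.

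By the Lefschetz theorem, $\kappa$ has a fixed point $t$. The sheet $g=b(t)$ satisfies $g=ba\psi g$, so $\|\psi g-g\|\le\eta$. Letting $\eta\to0$ and using the compactness of $\mathcal G(K)$ gives a fixed sheet. ∎

*Proof of Thm. 1.* A mode is unlinked by Lemma 2, which proves necessity. Conversely, let $K$ be unlinked, and suppose first that $m=\ell+1\le n-1$.

*An invariant sheet.* Take a smooth function $\zeta$ with $0\le\zeta\le1$, $\zeta(s)=1$ for $s\le1$, and $\zeta(s)=0$ for $s\ge2$. For $\eta>0$ put
$$\chi(x):=\zeta\big(\eta\log(1+|x|^2)\big),\qquad f_\eta:=\chi f+(1-\chi)Bx .$$
Since $|f-Bx|\le c(1+|x|)$, the Jacobian of $f_\eta$ is within $O(\eta)$ of $\mathcal A$. By Lemma 1(a) and Gronwall's inequality, the period map $\psi_\eta$ of $f_\eta$ satisfies the assumptions on $\psi$ in Lemma 4 for small $\eta$. It also agrees with $\varphi$ on any given bounded set once $\eta$ is small.

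If $K$ is bounded, Lemma 4 gives a sheet in $\mathcal G(K)$ fixed by $\psi_\eta$. Any limit of these sheets as $\eta\to0$ is fixed by $\varphi$. For general $K$, apply this to finite unions of orbits and use compactness. In the time-invariant case, apply it with $T=2^{-j}$. The resulting nonempty compact sets of fixed sheets decrease with $j$, and a sheet in their intersection is invariant under the flow.

Let $\Sigma^+$ be the invariant sheet, with graphing map $g$. Its differences lie in $C$. By invariance and (6), $Dg(u)=E(u+g(u))$ almost everywhere. The right side is continuous, so $g$ is $C^1$. If $\ell+1\ge n$, set $\Sigma^+:=\mathbb R^n$ instead.

*The mode.* If $\ell\ge2$, the dual system gives in the same way an invariant $C^1$ graph $\Sigma^-\supset K$ over $U_{\ell-1}^\perp$. By (1), its differences lie in a closed cone that meets $P^{\ell-1}_-$ only at $0$. If $\ell\le1$, set $\Sigma^-:=\mathbb R^n$. Define
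$$\Sigma:=\Sigma^+\cap\Sigma^-.\tag{9}$$
By (2), the differences of $\Sigma$ lie in a closed cone $\Gamma\subset\mathcal V_\ell\cup\{0\}$, and so do the spaces $T_x\Sigma^+\cap T_x\Sigma^-$. Since $\pi_1$ is injective on these spaces, their dimension is at most
$$d_\ell=\dim\Sigma^++\dim\Sigma^--n.$$
The intersection (9) is therefore transverse, and $\Sigma$ is an invariant mode containing $K$. ∎

**Remark 2.** Let $\Sigma_t$ and $\Sigma^\pm_t$ be the positions at time $t$ of the solutions starting on $\Sigma$ and $\Sigma^\pm$. By periodicity, $\Sigma_t^+$ is a forward image of $\Sigma^+$, and $\Sigma^-_t$ is a backward image of $\Sigma^-$, over a time of at least $T$. So $\Sigma_t$ is a mode with the same cone $\Gamma$. The solutions on it correspond through $u=\pi_1x$ to those of
$$\dot u=\pi_1f\big(t,(\pi_1|_{\Sigma_t})^{-1}u\big).\tag{10}$$
This is a $T$-periodic, globally Lipschitz system on all of $\mathbb R^{d_\ell}$.

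## 6 Applications to bounded solutions

A solution is called bounded if it is bounded for $t\ge0$.

### 6.1 Periodic systems

**Theorem 2.** *Let (3) be a uniform ring and let $x$ be a bounded solution. Then there are an integer $q\ge1$, a mode $\Sigma$ with $\varphi^q\Sigma=\Sigma$, and a solution $y$ with $y(0)\in\Sigma$ such that $|x(t)-y(t)|\to0$ exponentially. One can take $q=1$ if the omega-limit set of $x(0)$ under $\varphi$ is connected or contains a fixed point.*

The proof takes four lemmas. The first two combine sign counting with exponential separation, an approach due to Tereščák (1994). Write $x_j:=x(jT)$, and let $\omega(x_0)$ be the omega-limit set under $\varphi$.

For an admissible $m$ define
$$\begin{aligned}
\alpha_r(y)&:=\max\{|D\varphi^r(y)w|:\ |w|=1,\ D\varphi^r(y)w\notin P^m_+\},\\
\beta_r(y)&:=\max\{|D\varphi^{-r}(y)z|:\ |z|=1,\ D\varphi^{-r}(y)z\in P^m_-\}.
\end{aligned}$$
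These functions are positive and continuous, and duality exchanges them. By (4), they are submultiplicative along forward and backward orbits, respectively. Lemma 1(d) gives
$$\alpha_r(y)\,\beta_r(\varphi^ry)\le c\theta^r.\tag{11}$$

Let $K$ be compact and invariant. Given $r$ and $\lambda>1$, if $p,p'$ are close enough to a point $y\in K$, uniformly in $y$, then
$$\varphi^rp-\varphi^rp'\notin P^m_+\ \Longrightarrow\ |\varphi^rp-\varphi^rp'|\le\lambda\,\alpha_r(y)\,|p-p'|.\tag{12}$$
This follows by linearizing $\varphi^{-r}$ at $\varphi^ry$. The dual estimate holds for $\beta_r$.

Call $K$ *$m$-contracting* if $\max_K\alpha_r\to0$, and *$m$-expanding* if $\max_K\beta_r\to0$. We say that $K$ has *type $\ell$* if it is $(\ell+1)$-contracting and $(\ell-1)$-expanding. A condition whose index lies outside $[1,n-1]$ is considered to hold.

**Lemma 5.** *Let $x$ be a bounded solution. Either $x$ converges exponentially to a $qT$-periodic solution for some $q\geq1$, or $K=\omega(x_0)$ has type $\ell$ for some level $\ell$.*

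*Proof.* Suppose that for every admissible $m$ the set $K$ is $m$-contracting or $m$-expanding. Then it has type $\ell$, where $\ell$ is the smallest level for which it is $(\ell+1)$-contracting. So assume that both properties fail for some $m$.

Fix $r$ with $c\theta^r<1$ in (11), and put $Q:=\varphi^r$. Some $Q$-invariant probability measure $\mu$ on $K$ satisfies $\int\log\beta_r\,d\mu\ge0$. Otherwise the Birkhoff sums of $\log\beta_r$ would tend to $-\infty$ uniformly, and $K$ would be $m$-expanding. By (11), $\int\log\alpha_r\,d\mu<0$. Symmetrically, there is a $Q$-invariant probability measure $\nu$ with $\int\log\beta_r\,d\nu<0$.

Apply Birkhoff's ergodic theorem and Poincaré recurrence to $Q\times Q^{-1}$ and $\mu\times\nu$. We obtain $y,y'\in K$ and $\lambda>1$ such that, as $j\to\infty$,
$$\prod_{i=0}^{j-1}\lambda\alpha_r(Q^iy)\to0,\qquad\prod_{i=0}^{j-1}\lambda\beta_r(Q^{-i}y')\to0,\tag{13}$$
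and $(y,y')$ is recurrent for $Q\times Q^{-1}$. Choose a positive multiple $q$ of $r$ for which $\varphi^qy$ is very close to $y$ and $\varphi^{-q}y'$ is very close to $y'$. The closeness needed depends only on (12) and on bounds for the products in (13). Put $\delta_j:=|x_{j+q}-x_j|$. By (4), one of two cases holds.

*Case 1: $x_{j+q}-x_j\notin P^m_+$ for all $j\ge0$.* Then $\varphi^qp-p\notin P^m_+$ for all $p\in K$. Iterating (12) along the orbit of $y$ and using (13) gives $|\varphi^qQ^jy-Q^jy|\to0$. Since $y$ is recurrent, $\varphi^qy=y$.

Choose a multiple $s$ of $q$ with $\alpha_s(y)<1/3$. Whenever $x_j$ lies in a small fixed neighbourhood of $y$,
$$\delta_{j+s}\le\delta_j/2,\qquad|x_{j+s}-x_j|\le c\,\delta_j .$$
The first bound is (12), and the second follows by telescoping. Since $y\in\omega(x_0)$, we can choose $j$ with $|x_j-y|$ and $\delta_j$ arbitrarily small. By induction, the sequence $x_{j+is}$ stays in the neighbourhood and converges geometrically to a fixed point of $\varphi^q$. This is the first alternative of the lemma.

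*Case 2: $x_{j+q}-x_j\in P^m_-$ for all $j\ge j_0$.* The same argument in backward time gives $\varphi^qy'=y'$. It also gives a multiple $s$ of $q$ such that
$$\delta_{j-s}\le\delta_j/2,\qquad|x_{j-s}-x_j|\le c\,\delta_j$$
whenever $x_j$ is near $y'$ and $j-s\ge j_0$. Hence, for $j\geq j_0$ with $x_j$ close enough to $y'$, one of $x_{j_0},\dots,x_{j_0+s-1}$ is within $2c\,\delta_j$ of $x_j$. Letting $x_j\to y'$ shows that one of these points equals $y'$. So $x$ is itself $qT$-periodic. ∎

Recall that the restriction of $\varphi$ to a compact omega-limit set is chain transitive (Hirsch et al., 2001). Chain recurrence of homeomorphisms of compact spaces passes to inverses, powers, products and finite unions.

**Lemma 6.** *Let $K$ be a compact invariant set of type $\ell$ such that $\varphi|_K$ is chain recurrent. Then*
$$\mathcal R:=\{(p,p')\in K\times K:\ p-p'\in\mathcal V_\ell\cup\{0\}\}$$
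*is open and closed in $K\times K$. If $(p,p')\in\mathcal R$ and $p\ne p'$, then the difference of the two solutions stays in $\mathcal V_\ell$ for all $t\ge0$.*

*Proof.* Let $m=\ell+1$, if this index is admissible. Choose $r$ with $\alpha_r<1/3$ on $K$, and put $H:=\varphi^{-r}\times\varphi^{-r}$. Consider the compact sets
$$O_\eta:=\{(p,p')\in K\times K:\ p-p'\notin P^m_+,\ |p-p'|\ge\eta\}.$$
By (4), the differences of pairs in $HO_\eta$ lie outside $P^m_-$. By (12) and compactness, $HO_\eta\subset O_{2\eta}$ for all small $\eta$. So $H$ maps $O_\eta$ into its interior.

Fine chains that start in $O_\eta$ then stay close to $HO_\eta$. A point of $O_\eta\setminus HO_\eta$ therefore cannot be chain recurrent. It follows that $O_\eta=HO_\eta=O_{2\eta}$ for all small $\eta$, and that this set is open. Thus the set of pairs with $p\ne p'$ and $p-p'\notin P^{\ell+1}_+$ is open, closed, and invariant under a power of $\varphi\times\varphi$.

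By duality, the same holds for the pairs with $p\ne p'$ and $p-p'\in P^{\ell-1}_-$. By (2), $\mathcal R$ is the complement of these two sets. Finally, the difference of a pair of distinct points in $\mathcal R$ lies in $\mathcal V_\ell$ at time $0$ and at arbitrarily large times. By (2) and (4), it lies there at all times in between. ∎

**Lemma 7.** *If $K=\omega(x_0)$ has type $\ell$, then for some $q\ge1$ the omega-limit set of $x_0$ under $\varphi^q$ is unlinked at level $\ell$. If $K$ is connected or contains a fixed point, then $K$ itself is unlinked.*

*Proof.* We first find $\delta>0$ such that the $\delta$-neighbourhood in $K$ of any unlinked subset of $K$ is unlinked.

Fix $p\in K$. Let $E^+(p)$ be the subspace (5) for $m=\ell+1$. Let $E^-(p)$ be its counterpart for the dual system and level $n-\ell$, written in the original coordinates. If an index is out of range, take the subspace to be $\mathbb R^n$. By (1) and (2), the subspace $G:=E^+(p)\cap E^-(p)$ lies in $\mathcal V_\ell\cup\{0\}$.

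Let $z$ be a limit of normalized differences of points of $K$ that converge to $p$. Since $\mathcal R$ is a neighbourhood of the diagonal, $D\varphi^j(p)z$ lies in the closure of $\mathcal V_\ell$ for every $j\in\mathbb Z$. By (6) and its dual, $z\in G$. Hence, for small $\rho$, the part of $K$ within distance $\rho$ of $p$ is a graph over a subset of $G$, with an arbitrarily small Lipschitz constant. By Kirszbraun's theorem, it lies on a Lipschitz graph $S$ over all of $G$ with $S-S\subset\mathcal V_\ell\cup\{0\}$.

The differences of length at least $\rho/2$ of pairs in $\mathcal R$ form a compact subset of $\mathcal V_\ell$. So a small connected neighbourhood $L$ of $p$ in $S$ satisfies $L-F\subset\mathcal V_\ell\cup\{0\}$ for every finite unlinked $F\subset K$ that meets $L$. By Lemma 2, any point of $L$ can be added to such an $F$. Take $\delta$ to be a Lebesgue number of the cover of $K$ by the interiors in $K$ of the sets $L\cap K$. Adding points one at a time proves the assertion about $\delta$-neighbourhoods.

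Next, $\varphi$ maps unlinked subsets of $K$ to unlinked sets. Indeed, by Lemma 6 the solutions themselves provide a motion with differences in $\mathcal V_\ell$.

For $p\in K$, let $Z_j$ be the set of endpoints of the $\delta$-chains in $K$ of length $j$ that start at $p$. By the two facts above, every $Z_j$ is unlinked. Chain recurrence gives $q\ge1$ with $p\in Z_q$. Then $Z_q\subset Z_{2q}\subset\cdots$, so $Z:=\bigcup_jZ_{jq}$ is unlinked. Its closure lies in its $\delta$-neighbourhood and is also unlinked.

Let $p_j\in K$ be a point nearest to $x_j$. From some index $j_0$ on, the $p_j$ form a $\delta$-chain. With $p=p_{j_0}$, the closure of $Z$ contains the omega-limit set of $x_{j_0}$ under $\varphi^q$. The omega-limit set of $x_0$ under $\varphi^q$ is a forward image of that set, so it is unlinked.

If $K$ contains a fixed point, use it as $p$. Then $q=1$ works, and $Z=K$ by chain transitivity. If $K$ is connected, then $\mathcal R=K\times K$, and Lemma 2 applies. ∎

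**Lemma 8.** *Suppose that $K=\omega(x_0)$ has type $\ell$ and lies on an invariant mode $\Sigma$ of level $\ell$ of the form (9). Then $x$ converges exponentially to a solution that starts on $\Sigma$.*

*Proof.* We first find a tracking orbit on $\Sigma^+$. If $\Sigma^+=\mathbb R^n$, take $y=x_0$. Otherwise let $m=\ell+1$. The closed cones $C$ and $\mathbb R^n\setminus P^m_+$ meet only at $0$. Hence $|w|\le c|w+z|$ for $w\notin P^m_+$ and $z\in C$, and so
$$y\in\Sigma^+,\quad p-y\notin P^m_+\quad\Longrightarrow\quad|p-y|\le c\operatorname{dist}(p,\Sigma^+).\tag{14}$$

Consider the sets $\{y\in\Sigma^+:x_j-\varphi^jy\notin P^m_+\}$. They are compact by (14), and they decrease with $j$ by (4). They are nonempty, since $y$ can be chosen with $x_j-\varphi^jy\in U_m^\perp$. Take $y$ in their intersection. By (14),
$$|x_j-\varphi^jy|\le c\operatorname{dist}(x_j,K)\to0.$$
Since $K$ is $m$-contracting, (12) makes the convergence exponential.

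It remains to show that $y\in\Sigma^-$ when $\ell\ge2$. Choose $y'\in\Sigma^-$ with $y-y'\in U_{\ell-1}$. Then $z_j:=\varphi^jy-\varphi^jy'\in P^{\ell-1}_-$ for all $j\ge0$. The dual of (14) gives $z_j\to0$. Since $K$ is $(\ell-1)$-expanding, the dual of (12) gives $|z_j|\le|z_{j+r}|/2$ for some $r$ and all large $j$. Hence $z_j=0$ and $y=y'$. Gronwall's inequality extends the convergence to continuous time. ∎

*Proof of Thm. 2.* Suppose that the first alternative of Lemma 5 holds, and let $y$ be the periodic limit. The point $y(0)$ is fixed by $\varphi^q$ and is unlinked. Thm. 1, applied with period $qT$, gives the mode. If $\omega(x_0)$ is connected or contains a fixed point, then it is a single fixed point, and $q=1$ works.

Otherwise $\omega(x_0)$ has a type $\ell$. Take $q$ from Lemma 7 and regard (3) as $qT$-periodic. The omega-limit set of $x_0$ under $\varphi^q$ is unlinked and has type $\ell$. Apply Thm. 1 and then Lemma 8. ∎

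Massera (1950) proved that a periodic system on the line or the plane, with unique solutions defined for all forward time, has a solution of the same period if it has a bounded solution. Applying this to (10) gives a result in every dimension.

**Corollary 1.** *If a uniform ring has a bounded solution $x$, then it has a $qT$-periodic solution for some $q\ge1$. If $\omega(x_0)$ is connected or unlinked, then it has a $T$-periodic solution.*

**Example 2.** The power $q$ in Thm. 2 is needed. Let $n=4$, $\varepsilon=-1$ and $T=1$. Choose smooth nonvanishing curves $w^1(t)\in W_1$ and $w^3(t)\in W_3$ with $w^1(t+2)=-w^1(t)$ and $w^3(t+1)=-w^3(t)$. For small $\eta>0$, the curve $p:=w^3+\eta w^1$ satisfies
$$p(t+1)-p(t)\in\mathcal V_3,\qquad p(t+2)-p(t)\in\mathcal V_1 .$$

Apply (7) to the four translates $p^a(t)=p(t+a)$, with $\dot p^a-Bp^a$ in place of $\dot p^a$. Mollify in $x$ and add $Bx$. Then correct the small errors along the $p^a$, using in component $i$ a fixed bump function of $\pi_i(x-p^a(t))$. The result is a $1$-periodic uniform ring with solution $p$. The orbit of $p(0)$ has differences of two levels, so no mode contains it.

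### 6.2 Time-invariant systems

Without forcing, no power is needed, and one mode serves many solutions at once.

**Theorem 3.** *Let $\dot x=f(x)$ be a uniform ring. For every equilibrium $e$ and every level $\ell$ one can choose a flow-invariant mode $\Sigma_\ell(e)$ of level $\ell$ through $e$, in such a way that every bounded solution converges exponentially to a solution on one of these modes.*

*Proof.* In this proof, limit sets are taken with respect to the flow.

*Step 1: a single solution.* Let $x$ be a bounded solution with limit set $K$, and assume that it does not converge exponentially to an equilibrium. The first alternative of Lemma 5 cannot then hold for both $T=1$ and $T=\sqrt2$. So for one of these values, $\omega(x_0)$ has a type $\ell$.

The set $K$ is the union of the images of $\omega(x_0)$ under the flow over one period. The functions $\alpha$ and $\beta$ are defined and submultiplicative for real times. Hence $K$ has type $\ell$ for every choice of $T$. From now on take $T=1$. The set $K$ is connected, and it is chain recurrent for $\varphi$ because it is a union of omega-limit sets of $\varphi$.

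By Lemmas 6 and 2, $K$ is unlinked. By Thm. 1 and Lemma 8, it is the limit set of a solution on a flow-invariant mode. The classical Poincaré–Bendixson and index theorems apply to (10). So either $K$ contains an equilibrium $e$, or $K$ is a closed orbit that encircles an equilibrium $e$ on a mode of level $\ell$. We call a limit set of type $\ell$ with either property *attached* to $(e,\ell)$.

Let $K_\ell(e)$ be the union of $\{e\}$ and all limit sets attached to $(e,\ell)$. It suffices to show that $K_\ell(e)$ is unlinked. Thm. 1 then provides $\Sigma_\ell(e)$, and Lemma 8 gives the tracking.

A finite subset of $K_\ell(e)$ lies in a set $L\cup\gamma_1\cup\dots\cup\gamma_s$. Here $L$ is either $\{e\}$ or a finite union of attached limit sets that contain $e$. The $\gamma_a$ are distinct attached closed orbits. Each bounds a closed disc $\mathcal D_a$, with $e$ in its interior, on some mode of level $\ell$.

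*Step 2: the closed orbits are nested.* The difference $z(t)$ of two solutions on distinct closed orbits is regular. Otherwise, by (2), we may assume that $z(0)\in P^m_-\setminus P^m_+$ for an admissible $m$. By (4), $z(-1)\notin P^m_-$, while $z(t)\in P^m_-$ for $t\ge0$. This is impossible, because a pair of periodic solutions is recurrent.

For each $i$, the $\pi_i\gamma_a$ are thus disjoint Jordan curves around $\pi_ie$, so they are nested. An inner curve has a strictly smaller range in both coordinates. Since $\pi_i$ and $\pi_{i+1}$ share a coordinate, the order of nesting is the same for all $i$.

*Step 3: if $\gamma_a$ is inside $\gamma_b$, then $\mathcal D_a-\gamma_b\subset\mathcal V_\ell$.* Let $y\in\mathcal D_a$ and $p\in\gamma_b$ satisfy $y_i=p_i$. Since $\pi_i$ maps $\mathcal D_a$ homeomorphically onto a closed Jordan domain, we can join $y$ to $\gamma_a$ by a path in $\mathcal D_a$ on which the $i$th coordinate is constant.

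Along this path the coordinates with indices $i\pm1$ never equal those of $p$, because $\pi_{i-1}p\notin\pi_{i-1}\mathcal D_a$ and $\pi_ip\notin\pi_i\mathcal D_a$. At the endpoint, their differences from those of $p$ have opposite signs by Step 2. So the same holds at $y$, and $y-p$ is regular. The level is constant on the connected set $\mathcal D_a\times\gamma_b$. It equals $\ell$ at $y=e$, since $e\in\mathcal D_b$.

*Step 4: unlinking.* We also have
$$L-(L\cup\gamma_1\cup\dots\cup\gamma_s)\subset\mathcal V_\ell\cup\{0\}.$$
This is clear if $L=\{e\}$. Otherwise apply Lemma 6 to the union: the sets $L\times L$ and $L\times\gamma_a$ are connected and meet $\mathcal R$.

Start from $\{e\}$ and add the points of the finite subset one at a time by Lemma 2. First treat the $\gamma_a$ from the outermost to the innermost, using the connected sets $\mathcal D_a$. Then add the points of $L$, using $L$. ∎

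In particular, every closed orbit of a time-invariant uniform ring bounds an invariant $C^1$ disc that contains an equilibrium. If there are $N$ equilibria, then at most $N(\lfloor n/2\rfloor+1)$ embedded $C^1$ systems of dimension one or two reproduce every bounded solution up to an exponentially small error.

## 7 Conclusion

The planar behaviour of a uniform ring comes from planar systems embedded in it. For a union of bounded orbits, the only obstruction to lying on an invariant mode is the topological one in Definition 3. For limit sets, this obstruction disappears after passing to a power of the period map.

We do not claim that the modes are unique or smoother than $C^1$. Example 2 shows that the power in Thm. 2 is necessary, but we do not know whether $q=1$ always works in Corollary 1. Our construction uses backward time, so an extension to delay equations or to parabolic equations on the circle would need a different treatment of $\Sigma^-$.

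## Appendix

*Proof of Lemma 1.* (a) Let $A\in\mathcal A$. The arcs in the digraph of $A^{[m]}$ move one element of an $m$-subset of $[1,n]$ to a free vertex, along an arc of $A$. Given $m$-subsets $I\ne I'$, take a simple path from $I\setminus I'$ to $I'\setminus I$. Move the last element of $I$ on this path to its end, move the previous one to the vacated place, and continue in this way. This increases $|I\cap I'|$, so $A^{[m]}$ is irreducible.

Choose $\lambda$ with $A^{[m]}+\lambda I\ge0$ on $\mathcal A$. Cut the time interval into $\binom nm$ parts of equal length $\tau'$. On each part the transition matrix satisfies
$$e^{\lambda\tau'}\Phi^{(m)}\ge I+\tau'(\bar A^{[m]}+\lambda I),$$
where $\bar A\in\mathcal A$ is the mean of $A(t)$ on that part. A product of $\binom nm$ irreducible nonnegative matrices of this size with positive diagonals is positive. The lower bound is uniform because $\mathcal A$ is compact. The transition matrices are bounded, and their determinants are bounded below by Liouville's formula. Take $\mathcal S$ to be a small compact neighbourhood of their closure.

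(b) Take $C:=\mathcal SP^m_-$.

(c) The first claim follows from compactness. The second is the contraction theorem of Birkhoff (1957).

(d) Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $\Phi$. The ratios of the entries of $\Phi^{(m)}$ are bounded independently of $r$, since this holds for its first and last factors. Let $\xi$ be the unit Plücker vector of a nonnegative subspace containing $z\ne0$. Then
$$\sigma_1\cdots\sigma_m=\|\Phi^{(m)}\|\le c\,|\Phi^{(m)}\xi|\le c\,\sigma_1\cdots\sigma_{m-1}\,|\Phi z|/|z| ,$$
so $\sigma_m|z|\le c|\Phi z|$.

For each factor $\Psi$ of $\Phi$, Jacobi's identity shows that the minors of order $n-m$ of $\Delta\Psi^{-1}\Delta$ are the minors of order $m$ of $\Psi$ divided by $\det\Psi$. The same argument applied to $\Delta\Phi^{-1}\Delta$, together with (1), gives $|\Phi w|\le c\,\sigma_{m+1}|w|$.

Finally, by (c), the columns of $\Phi^{(m)}$ are proportional up to a relative error $O(\theta^r)$. The ratio of its second singular value to its first is $\sigma_{m+1}/\sigma_m$, which is therefore $O(\theta^r)$. Combining the three estimates proves (d). ∎
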